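# Ornstein-Uhlenbeck diffusion of non-hermitian matrices – the correlation hierarchy is strict at every order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the hermitian Ornstein-Uhlenbeck process started from a deterministic matrix, the averaged characteristic polynomial determines the law of the whole eigenvalue process. Blaizot, Grela, Nowak, Tarnowski and Warchoł proposed a determinant with a quaternionic argument as its non-hermitian counterpart. We show how far this link can be extended. For every $k\ge1$ and $N\ge40k^24^k$ there are two deterministic $N\times N$ initial matrices, differing in the sign of one block, whose eigenvalue correlations agree up to order $k$ at all times. Their $(k+1)$-point functions differ at all positive times outside a discrete set. If the quaternion is replaced by a supermatrix, size $4k$ determines the correlations of order $k$, whereas size $4k-4$ does not (for $k\ge2$ and $N$ large enough). In sufficiently large dimension, agreement up to order $k$ is compatible with almost mutually singular laws of the spectrum at a prescribed time.

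**SUBJECT AREA**: random matrix theory, stochastic processes, invariant theory

## 1. Introduction

When Dyson set the entries of a hermitian matrix in Brownian motion [1], he found that the eigenvalues evolve autonomously. Whatever the spectrum remembers about the initial matrix is therefore contained in $N$ numbers. A single function, the averaged characteristic polynomial $U(z,\tau)$, records all of them.

The diffusion of Ginibre's complex matrices [2] was studied five decades later by Burda et al. [3] and, in its Ornstein-Uhlenbeck form, by Blaizot, Grela, Nowak, Tarnowski and Warchoł [4]. Their central object is

$$
D(z,w,\tau)=\left\langle\det\begin{pmatrix}z-X(\tau)&-\bar w\\ w&\bar z-X^\dagger(\tau)\end{pmatrix}\right\rangle . \tag{1}
$$

Thanks to the hidden variable $w$, it obeys a closed diffusion equation for every $N$ and every initial condition. The paper [4] builds a dictionary between the two ensembles in which $D$ corresponds to $U$. Since $U$ determines the entire hermitian eigenvalue process, the dictionary raises a question: how much must be added to $D$ to determine the non-hermitian one? There is a natural way of adding more. Grela [5] and Liu and Zhang [6] showed that the diffusion equation survives when $w$ becomes a matrix. One might hope that a hidden variable of some fixed size, or the correlation functions up to some fixed order, would determine the rest.

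Several obstructions to closure are known. The Langevin equations for the eigenvalues contain the eigenvector overlaps [7, 8], and those for the overlaps contain higher overlaps [9]. The limiting field of linear statistics is not Markovian [10]. These results concern prediction from a given configuration, and leave open whether low-order correlation functions determine higher ones. Closest to our question is the work of Fortier Bourque and Ransford [11] on super-identical pseudospectra. In the present language, they found two $4\times4$ matrices with the same $D(z,w,0)$ whose squares have different norms. In the other direction, Derksen, Klep, Makam and Volčič [12] proved that matrix arguments of size $3N$ determine a matrix up to unitary similarity.

We prove that no fixed size and no fixed order suffices, and that every order carries new information. We know of no earlier example separating consecutive orders.

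In Section 2 we recall the hermitian case. In Section 3 we introduce supermatrix arguments and state the results. Section 4 contains the construction, a ring of Dirac matrices closed with either sign. Section 5 compares the two ensembles, and Section 6 lists what remains open. Three longer arguments are given in the appendices.

Some of the ingredients are classical. The two irreducible representations of an odd Clifford algebra give inequivalent pencils with equal determinants; see, e.g., [13]. Linear dependence among the functions of one matrix is the source of the identity of algebraicity in ring theory [14]. Appendix A adapts the supersymmetric treatment of invariant ensembles [15, 16] and uses Girko's hermitization [17].

## 2. Closure in the Gaussian Unitary Ensemble

Let $H(\tau)$ be the hermitian Ornstein-Uhlenbeck process started from a deterministic matrix $H_0$. According to [4], $U(z,\tau)=\langle\det(z-H(\tau))\rangle$ satisfies

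$$
\partial_\tau U=-\frac1{2N}\partial_{zz}U+az\,\partial_zU-aNU .
$$

On polynomials of degree at most $N$ this is a linear ordinary differential equation, so it can be run backwards. Hence $U$ at any one time determines the spectrum of $H_0$. The noise is unitarily invariant, so this spectrum determines the law of the eigenvalue process. The mean spectral density determines that law as well, as one sees by letting $\tau\to0$.

## 3. Hidden variables in the Ginibre Ensemble

Fix $a\ge0$ and consider

$$
\mathrm dX=-aX\,\mathrm d\tau+N^{-1/2}\mathrm d\mathcal B,\qquad X(0)=X_0,
$$

where the entries of $\mathcal B$ are independent complex Brownian motions with $\langle|\mathcal B_{ij}(\tau)|^2\rangle=\tau$. Initial matrices are always deterministic. We have $X(\tau)=e^{-a\tau}X_0+Z(\tau)$, where the law of the process $Z$ is invariant under unitary conjugation. At a single time,

$$
X(\tau)\overset{d}{=}e^{-a\tau}\big(X_0+\sqrt t\,G\big),\qquad t=\frac{e^{2a\tau}-1}{2aN}, \tag{2}
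$$

with $t=\tau/N$ if $a=0$. Here $G$ has independent standard complex Gaussian entries.

We write $\mathrm{Tr}f(X)=\sum_if(\lambda_i)$ for the sum over the eigenvalues. The *correlations of order $k$* are the averages

$$
\Big\langle\prod_{j=1}^k\mathrm{Tr}f_j(X(\tau_j))\Big\rangle \tag{3}
$$

with bounded continuous $f_j$. They include the lower orders. At equal times they carry the same information as the usual $k$-point function.

### 3.1. What a supermatrix argument determines

Let $Q$ be an even supermatrix of size $(p|q)$ over a finitely generated Grassmann algebra. Let $S,T$ be complex block-diagonal matrices with blocks of sizes $p$ and $q$. We define

$$
\mathcal D_X(Q,S,T)=\mathrm{Sdet}\big(Q\otimes1-S\otimes X-T\otimes X^\dagger\big). \tag{4}
$$

For $q=0$ this is an ordinary determinant. The determinant in (1) is the case $(p|q)=(2|0)$, with $Q$ a quaternion, $S=\mathrm{diag}(1,0)$ and $T=\mathrm{diag}(0,1)$.

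We call two $N\times N$ matrices *$m$-equivalent* if their rational functions (4) coincide whenever $p+q\le m$. This relation is preserved by a common shift, by a common rescaling, and by direct sums.

We use three standard facts about even supermatrices [18].

- **(S1)** $\mathrm{Sdet}$ is multiplicative and obeys the Schur complement formula. If the numerical part of $M$ is small, then $\ln\mathrm{Sdet}(1-M)=-\sum_{r\ge1}\mathrm{Str}M^r/r$.
- **(S2)** If the numerical part of $M$ is close to the identity, then $\int\mathrm d\Phi\,e^{-\bar\Phi M\Phi}=(\mathrm{Sdet}M)^{-1}$, for the normalized integral over commuting and Grassmann components.
- **(S3)** If the numerical part of $M$ has distinct eigenvalues, then $M$ is diagonalizable by an even invertible supermatrix. Its eigenvalues are even, hence central, elements of the Grassmann algebra.

**Theorem 1.** *Let $X_+$ and $X_-$ be $4k$-equivalent. The following are the same for the processes started from $X_+$ and from $X_-$, for all choices of the times $\tau_j$.*

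*(a) The eigenvalue correlations (3) of order $k$.*

*(b) The averages of products of up to $2k$ determinants $\det(|z_j-X(\tau_j)|^2+|w_j|^2)$ and, for $w_j\ne0$, of up to $k$ logarithms of such determinants.*

*(c) For $l\le k/2$ and $\tau_1,\dots,\tau_l>0$, the joint law of $l$ eigenvalues, chosen independently and uniformly at these times, together with all traces of products of their spectral projectors and the adjoints of these projectors.*

The logarithms in (b) generate the generalized Green's functions of [4]. Part (c) includes the Chalker-Mehlig overlaps $O_{ij}=\mathrm{Tr}P_iP_j^\dagger$ [19], where $P_i=|R_i\rangle\langle L_i|$. The proof is in Appendix A.

### 3.2. What it leaves undetermined

Our main result shows that the order $k$ in Theorem 1(a) cannot be increased, for any $k$.

**Theorem 2.** *Let $k\ge1$, $N\ge40k^24^k$ and $0<\tau_*<\infty$. There are $N\times N$ matrices $X_\pm$, differing only in the sign of one $4^k\times4^k$ block, with the following properties.*

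*(i) They are $4k$-equivalent, so all conclusions of Theorem 1 hold.*

*(ii) The $(k+1)$-point eigenvalue correlation functions of the two processes differ at every time $0<\tau\le\tau_*$, and at all later times outside a discrete set.*

The difference that escapes the first $k$ orders can be made almost maximal.

**Corollary 3.** *For every $k\ge1$, $\tau>0$ and $\varepsilon>0$ there are a dimension $N$ and $4k$-equivalent $N\times N$ initial matrices for which the laws of the spectrum at time $\tau$ have total variation distance greater than $1-\varepsilon$.*

One observed spectrum then identifies the initial matrix with error probability at most $\varepsilon$, although all correlations of order $k$ agree exactly and at all times.

## 4. A ring with a hidden sign

Put $g=4k+1$ and $d=4^k$. Take $4k$ anticommuting hermitian $d\times d$ matrices $\gamma_i$ with $\gamma_i^2=1$, and set $\gamma_g=\gamma_1\cdots\gamma_{4k}$. Then $\gamma_1,\dots,\gamma_g$ are anticommuting hermitian involutions, and $\gamma_1\cdots\gamma_g=1$. For a vector $\xi$ with $g$ components write $\gamma(\xi)=\sum_i\xi_i\gamma_i$. We need two identities:

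$$
\mathrm{Tr}\,\gamma(\xi^{s_1})\cdots\gamma(\xi^{s_r})=0\qquad\text{for odd $r$ and }s_1,\dots,s_r\in\{1,\dots,g-1\}, \tag{5}
$$

$$
\mathrm{Tr}\,\gamma(\xi^1)\cdots\gamma(\xi^g)=d\,\det(\xi^1,\dots,\xi^g). \tag{6}
$$

For real vectors, (5) follows by conjugating with $\gamma(\eta)$, where $\eta$ is a unit vector orthogonal to $\xi^1,\dots,\xi^{g-1}$. Being a polynomial identity, it then holds with components in any commutative complex algebra. The left side of (6) is multilinear, is alternating by (5), and equals $d$ on the standard basis. This proves (6).

The ring has *junctions* $0,1,\dots,g$ and *inner sites* $(j,i)$, where $1\le i,j\le g$. The $g$ sites $(j,1),\dots,(j,g)$ connect the junctions $j-1$ and $j$ in parallel. Denote by $e(j)$ the even and by $o(j)$ the odd member of $\{j-1,j\}$. Each site carries a copy of $\mathbb C^d$.

Given real numbers $\alpha_1,\dots,\alpha_g,\beta$, we define matrices $A_\pm$ by their nonzero $d\times d$ blocks:

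$$
\begin{aligned}
&A_{j,j}=\beta\quad(0\le j\le g), &&A_{(j,i),(j,i)}=\alpha_i,\\
&A_{e(j),(j,i)}=\gamma_i, &&A_{(j,i),o(j)}=1,\qquad\qquad A_{0,g}=\pm1 .
\end{aligned} \tag{7}
$$

The last block closes the ring, and it is the only difference between $A_+$ and $A_-$. Both matrices have size $N_0=(g^2+g+1)d$. Ordering the sites as even junctions, inner sites, odd junctions makes them triangular, so their spectrum is real.

### 4.1. Small supermatrices miss the sign

**Lemma 4.** *The matrices $A_+$ and $A_-$ are $4k$-equivalent.*

*Proof.* Conjugate $A_-$ by the diagonal matrix that equals $1$ on the even junctions and $-1$ elsewhere. The result is $A_+$ with every $\gamma_i$ replaced by $-\gamma_i$. We show that this replacement does not change (4) when $p+q\le g-1$.

By rationality it suffices to work on an open set. We take $S,T$ small and the numerical part of $Q$ close to the identity. We also assume that the numerical part of $Q^{-1}(S+T)$ has distinct eigenvalues.

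The diagonal block of the matrix in (4) at the site $(j,i)$ has inverse $R_i\otimes1_d$, where

$$
R_i=\big(Q-\alpha_i(S+T)\big)^{-1}.
$$

Eliminate all inner sites by the Schur formula. Since $\gamma_i^2=1$, we obtain

$$
\mathcal D_{A_\pm}=\prod_{i=1}^g(\mathrm{Sdet}R_i)^{-gd}\;\mathrm{Sdet}\Big(M_0\otimes1_d\mp\sum_{i=1}^g\mathcal L(R_i)\otimes\gamma_i\Big).
$$

Here $M_0$ does not depend on the sign, and its numerical part is close to the identity. With $E_{uv}$ denoting the matrix units on the junctions, $\mathcal L$ is the linear map

$$
\mathcal L(R)=\sum_{j=1}^g\big(SRS\otimes E_{e(j)o(j)}+TRT\otimes E_{o(j)e(j)}\big).
$$

By (S3) we can write $Q^{-1}(S+T)=\sum_{s=1}^{p+q}\kappa_s\Pi_s$, with complementary idempotents $\Pi_s$ and central $\kappa_s$. Therefore

$$
R_i=\sum_{s=1}^{p+q}\xi^s_i\,\Pi_sQ^{-1},\qquad\xi^s_i=(1-\alpha_i\kappa_s)^{-1}.
$$

Up to a factor independent of the sign, $\mathcal D_{A_\pm}$ thus equals $\mathrm{Sdet}(1\mp M_1)$, where

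$$
M_1=\sum_{s=1}^{p+q}M_0^{-1}\mathcal L(\Pi_sQ^{-1})\otimes\gamma(\xi^s).
$$

Only $p+q\le g-1$ vectors $\xi^s$ occur. By (5), $\mathrm{Str}M_1^r=0$ for every odd $r$. The logarithmic series in (S1) gives $\mathrm{Sdet}(1-M_1)=\mathrm{Sdet}(1+M_1)$. ∎

### 4.2. One more eigenvalue detects it

We append to $A_\pm$ a common direct summand $C$, and use $k+1$ simple eigenvalues of $C$ as probes. The noise couples them to the ring. The next lemma, proved in Appendix B, says what they measure.

Let $V,V'$ be independent $N_0\times g$ matrices of independent standard complex Gaussians. For distinct non-real $z_0,\dots,z_k$ and $A=A_\pm$, put

$$
Y_\nu=V^\dagger(z_\nu-A)^{-1}V',\qquad\nu=0,\dots,k .
$$

Let $\mathcal P$ be the linear span of the polynomials $Y\mapsto\mathrm{Tr}(BY)^r$, over all $r\ge1$ and all $g\times g$ matrices $B$.

**Lemma 5.** *Fix $N_1\ge(k+3)g+k+1$. Suppose that for every $N_1\times N_1$ matrix $C$ there is a sequence $t\downarrow0$ along which the eigenvalue correlations of order $k+1$ of $(A_+\oplus C)+\sqrt t\,G$ and $(A_-\oplus C)+\sqrt t\,G$ agree. Then*

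$$
\Big\langle\prod_{\nu=0}^kh_\nu(Y_\nu)\,\overline{h'_\nu(Y_\nu)}\Big\rangle \tag{8}
$$

*is the same for $A_+$ and $A_-$, for all $h_\nu,h'_\nu\in\mathcal P$ and all distinct non-real $z_\nu$.*

Two kinds of elements of $\mathcal P$ will be used.

First, $\mathcal P$ contains the permanent of every square submatrix of $Y$. For $B$ of rank one, $\mathrm{Tr}(BY)^r=(\sum_{ij}b_iY_{ij}b'_j)^r$. A coefficient that is multilinear in $b$ and $b'$ is $r!$ times such a permanent.

Second, $\mathcal P$ contains every cubic monomial. Let $\mu_c=\prod_{s=1}^3Y_{i_s,j_{s+c}}$, with the subscripts of $j$ read modulo 3. For $B=\sum_s\theta_sE_{j_si_s}$, the coefficient of $\theta_1\theta_2\theta_3$ in $\mathrm{Tr}(BY)^3$ is $3(\mu_1+\mu_2)$. Shifting the $j_s$ cyclically shows that $\mu_2+\mu_0$ and $\mu_0+\mu_1$ also lie in $\mathcal P$. Hence $\mu_0\in\mathcal P$.

Write $x_\nu=z_\nu$ and $y_\nu=\bar z_\nu$. For a word $\omega$ in these letters, let $\omega(A)$ be the product obtained by substituting $(x_\nu-A)^{-1}$ for $x_\nu$ and $(y_\nu-A^\dagger)^{-1}$ for $y_\nu$. Consider the cyclic alternating word

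$$
\omega_*=x_1y_1\cdots x_ky_k\;\prod_{\nu=1}^k\big[(x_\nu y_0x_\nu)(y_\nu x_0y_\nu)\big]\;x_0y_0 \tag{9}
$$

of length $8k+2=2g$. We call $x_0,y_0$ *special* and the other $2k$ letters *ordinary*. Each ordinary letter occurs three times, and each special letter occurs $k+1$ times.

A *reconnection* permutes the successors of the occurrences of $x_0$ among themselves, and likewise those of $y_0$. The successors of ordinary letters are unchanged. A reconnection turns $\omega_*$ into one or more cyclic alternating words. Define

$$
\mathcal W(A)=\sum_{\text{reconnections}}\ \prod_{\text{cycles }\omega}\mathrm{Tr}\,\omega(A). \tag{10}
$$

This quantity has the form (8). To see it, let $v_s,v'_s$ be the columns of $V,V'$, with $s$ read modulo $g$. If the $s$-th $x$-letter of $\omega_*$ is $x_\nu$, assign to it the factor

$$
(Y_\nu)_{ss}=v_s^\dagger(x_\nu-A)^{-1}v'_s .
$$

If the $s$-th $y$-letter is $y_\nu$, assign to it

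$$
\overline{(Y_\nu)_{s+1,s}}=v_s'^\dagger(y_\nu-A^\dagger)^{-1}v_{s+1}.
$$

For each ordinary letter take the product of its three factors, which is a cubic monomial or the conjugate of one. For each special letter, replace the product of its factors by the permanent on the same rows and columns. In every resulting term, each Gaussian vector and its adjoint occur exactly once. Averaging joins the resolvents into traces and gives (10).

**Lemma 6.** *The difference $\mathcal W(A_+)-\mathcal W(A_-)$ is a nonzero rational function of the independent variables $x_\nu,y_\nu,\alpha_i,\beta$.*

The proof is in Appendix C. The idea is that a walk around the ring collects $g$ Clifford vectors, which by (6) must be linearly independent. In (9) each ordinary letter $\ell$ supplies two of them, with components $(\ell-\alpha_i)^{-1}$ and, essentially, $(\ell-\alpha_i)^{-2}$. This makes $4k$ vectors, and the additional probe $z_0$ supplies the last one.

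*Proof of Theorem 2.* A nonzero polynomial cannot vanish identically on the set where $y_\nu=\bar x_\nu$ and $\alpha_i,\beta$ are real. By Lemma 6 we can therefore fix real $\alpha_i,\beta$ and distinct non-real $z_\nu$ with $\mathcal W(A_+)\ne\mathcal W(A_-)$.

We have $N_0\le31k^24^k$ and $(k+3)g+k+1\le22k^2$, so $N_1=N-N_0$ is admissible in Lemma 5. The conclusion of that lemma fails, and hence so does its hypothesis. There are thus a matrix $C$ and a number $t_0>0$ such that the correlations of order $k+1$ of $(A_\pm\oplus C)+\sqrt t\,G$ differ for all $0<t\le t_0$.

Put $X_\pm=c\,(A_\pm\oplus C)$ with $c>0$. Lemma 4 gives (i). The rescaling replaces $t_0$ by $c^2t_0$, so by (2) a large $c$ covers all $0<\tau\le\tau_*$.

Finally, choose test functions that distinguish the two processes at time $\tau_*$. The Gaussian average of a bounded function is real analytic in $t>0$. The difference of the two averages therefore vanishes only on a discrete set of times. ∎

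### 4.3. Amplifying the difference

*Proof of Corollary 3.* Take $X_\pm$ of size $N$ from Theorem 2. Choose $t$ such that the laws $\mu_\pm$ of the spectra of $X_\pm+\sqrt t\,G$ differ. By the law of large numbers, there is an $n$ for which $\mu_+^{\otimes n}$ and $\mu_-^{\otimes n}$ have total variation distance greater than $1-\varepsilon$. The matrices

$$
X_\pm^{(L)}=\bigoplus_{j=1}^n(X_\pm+jL)
$$

are $4k$-equivalent.

Let $G$ now have size $nN$, with diagonal blocks $G_{jj}$. As $L\to+\infty$, locally uniformly in $z$,

$$
\frac{\det\big(z+jL-X_\pm^{(L)}-\sqrt t\,G\big)}{\prod_{i\ne j}((j-i)L)^N}\longrightarrow\det\big(z-X_\pm-\sqrt t\,G_{jj}\big).
$$

Sort the eigenvalues by real part into $n$ groups of $N$, and subtract $jL$ from the $j$-th group. By Hurwitz's theorem the result converges in law to $\mu_\pm^{\otimes n}$.

Total variation distance is lower semicontinuous under weak convergence, and does not increase under measurable maps. For large $L$, the distance between the two spectral laws therefore exceeds $1-\varepsilon$. By (2), a rescaling of $X^{(L)}_\pm$ makes this happen at the prescribed time $\tau$. ∎

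## 5. Where the link ends

The paper [4] shows that the determinants of the two ensembles obey parallel equations. The amount of information they carry is very different.

Let $m(k)$ be the least $m\ge1$ such that $m$-equivalence of the initial matrices forces equal correlations of order $k$ in every dimension. Theorem 1, together with Theorem 2 applied to $k-1$ when $k\ge2$, gives

$$
4k-3\le m(k)\le4k .
$$

In a fixed large dimension $N$, Theorem 2 applies with $k=(\tfrac12-o(1))\log_2N$. An argument that determines the whole law of the spectrum, for every initial matrix, must therefore have size at least $(2-o(1))\log_2N$.

Size $3N$ is enough. By [12, Theorem 4.4], the ranks of the hermitian matrices $1+S\otimes X+S^\dagger\otimes X^\dagger$, for all $S$ of size $3N$, determine $X$ up to unitary similarity. These ranks can be read off from their characteristic polynomials, which are of the form (4). Table 1 collects the comparison.

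| | GUE | Ginibre |
|---|---|---|
| Determinant with a closed equation | $U(z,\tau)$ | $D(z,w,\tau)$ |
| Size of argument that fixes order $k$ for all $N$ | $1$ | between $4k-3$ and $4k$ |
| Size that fixes the law of the spectrum | $1$ | between $(2-o(1))\log_2N$ and $3N$ |
| Order $k$ at all times fixes order $k+1$ | yes | no, if $N\ge40k^24^k$ |

*Table 1. Information needed to determine the spectral statistics for arbitrary deterministic initial matrices.*

## 6. Conclusions

A supermatrix version of the hidden variable of [4] controls the eigenvalue correlations of any prescribed order. Its size must grow linearly with that order, and we have determined this size up to an additive constant 3. No finite order controls the next one in all dimensions.

Our statements are exact at finite $N$. They make no claim about limiting local statistics, so they do not conflict with universality. The ring (7) is explicit, while the summand $C$ comes from an existence argument, and we give no estimate for the size of the difference at order $k+1$.

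Three questions remain. The first is the exact value of $m(k)$. The second is whether the exceptional times in Theorem 2(ii) can be removed. The third is whether the exponential dimension of our example is necessary, that is, whether correlations of order $O(\log N)$ always determine the law of the spectrum.

## Appendix A

Here we prove Theorem 1. Let $\mathcal U$ be a Haar unitary matrix, and put $\tilde X_\pm=\mathcal UX_\pm\mathcal U^\dagger$.

**Step 1: the Haar-averaged exponentials agree.** Fix $p+q\le4k$. Let $\Phi=(\Phi_1,\dots,\Phi_{p+q})$ consist of $p$ complex and $q$ Grassmann vectors of length $N$. Define

$$
\Omega_\pm(\Phi)=\int\mathrm d\mathcal U\,\exp\Big[\bar\Phi\big(S\otimes\tilde X_\pm+T\otimes\tilde X_\pm^\dagger\big)\Phi\Big].
$$

We claim that $\Omega_+=\Omega_-$. For small $S,T$ and $Q$ near the identity, (S2) gives

$$
\int\mathrm d\Phi\,e^{-\bar\Phi(Q\otimes1)\Phi}\,\Omega_\pm=\mathcal D_{X_\pm}(Q,S,T)^{-1}.
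$$

By hypothesis the right side does not depend on the sign.

Let $\phi$ be a homogeneous component of $\Omega_+-\Omega_-$ with respect to $(S,T)$. It is a $\mathrm U(N)$-invariant polynomial in $\Phi,\bar\Phi$. Differentiating in the even and odd entries of $Q$ at $Q=1$, we get

$$
\int\mathrm d\Phi\,e^{-\bar\Phi\Phi}\,\phi\,h=0 \tag{A.1}
$$

for every polynomial $h$ in the scalar products $\bar\Phi_s\cdot\Phi_{s'}$.

These scalar products generate all invariant polynomials. Indeed, the polynomial algebra is an equivariant quotient of a tensor algebra, invariants lift by averaging, and invariant tensors are spanned by complete contractions [20]. Since $\phi$ and the weight are invariant, an arbitrary polynomial $h$ may be replaced in (A.1) by its $\mathrm U(N)$ average. So (A.1) holds for all polynomials $h$.

Expand $\phi=\sum_I\phi_I\eta^I$ in monomials $\eta^I$ of the Grassmann variables $\eta,\bar\eta$. Choose $h=e^{\bar\eta\eta}\,\overline{\phi_I}\,\eta^{I^c}$, where $I^c$ is the complement of $I$. Then (A.1) says that the Gaussian integral of $|\phi_I|^2$ vanishes. Hence $\phi=0$, which proves the claim.

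**Step 2: singular values.** Fix numbers $c_j$ and matrices $Z_j$, and put

$$
X_j=c_j\tilde X_\pm+Z_j,\qquad\mathcal H_j=\begin{pmatrix}0&X_j\\X_j^\dagger&0\end{pmatrix}.
$$

Multiply $\Omega_+=\Omega_-$ by $e^{-\bar\Phi(1-\mathcal Z)\Phi}$, where $\mathcal Z$ is any small numerical even supermatrix of size $(pN|qN)$, and integrate over $\Phi$. For small $S,T$, this shows that the Haar average of

$$
\mathrm{Sdet}\big(1-\mathcal Z-S\otimes\tilde X_\pm-T\otimes\tilde X_\pm^\dagger\big)^{-1}
$$

does not depend on the sign.

For $(p|q)=(0|4k)$ this is a polynomial identity, so the smallness conditions can be dropped. It then covers all products of up to $2k$ determinants $\det(|z_j-X_j|^2+|w_j|^2)$.

For $(p|q)=(2k|2k)$ it shows that

$$
\int\mathrm d\mathcal U\prod_{j=1}^k\frac{\det(1-s_j\mathcal H_j)}{\det(1-s'_j\mathcal H_j)}=\int\mathrm d\mathcal U\prod_{j=1}^k\frac{\det(1-s_j^2X_j^\dagger X_j)}{\det(1-s_j'^2X_j^\dagger X_j)}
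$$

does not depend on the sign for small $s_j,s'_j$. Differentiate once in each of any subset of the $s_j$, set $s'_j=s_j$ for all $j$, and expand in powers of the $s_j$. It follows that the Haar averages of $\prod_j\mathrm{Tr}(X_j^\dagger X_j)^{r_j}$ agree for all $r_j\ge0$.

The singular values are bounded uniformly in $\mathcal U$, so polynomial approximation extends this to continuous functions of $X_j^\dagger X_j$. Replacing $Z_j$ by $Z_j-z_j$, we find that the Haar averages of products of up to $k$ factors

$$
\ln\det\big(|z_j-X_j|^2+|w_j|^2\big),\qquad w_j\ne0, \tag{A.2}
$$

agree.

**Step 3: eigenvalues.** For smooth compactly supported $f$,

$$
\mathrm{Tr}f(X)=\frac1{4\pi}\int\nabla^2f(z)\,\ln|\det(z-X)|^2\,\mathrm d^2z .
$$

For $|w_j|\le1$, the function (A.2) lies between its values at $w_j=0$ and $w_j=1$. Both have local $L^1$ norms in $z_j$ that are bounded uniformly in $\mathcal U$. We may therefore integrate against $\prod_j\nabla^2f_j(z_j)$ and let $w_j\to0$ by dominated convergence. Consequently the finite measure

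$$
\int\mathrm d\mathcal U\sum_{i_1,\dots,i_k}\delta_{(\lambda_{i_1}(X_1),\dots,\lambda_{i_k}(X_k))} \tag{A.3}
$$

does not depend on the sign.

Conjugating the whole process by an independent $\mathcal U$ changes none of the quantities in Theorem 1. It produces $e^{-a\tau}\tilde X_\pm+Z(\tau)$, with a copy of $Z$ independent of $\mathcal U$. Take $c_j=e^{-a\tau_j}$ and $Z_j=Z(\tau_j)$, and average over $Z$. This proves (a) and (b).

**Step 4: eigenvectors.** Let $2l\le k$ and fix matrices $J_1,\dots,J_l$. Apply (A.3) to the $2l$ matrices $X_j$ and $X_j+\epsilon J_j$, and average over $Z$. Map each pair of eigenvalues $(\lambda,\lambda')$ of $X_j$ and $X_j+\epsilon J_j$ to $(\lambda,(\lambda'-\lambda)/\epsilon)$.

For $\tau_j>0$ the spectrum of $X_j$ is almost surely simple. As $\epsilon\to0$, the pair formed by $\lambda_i$ and its perturbation tends to $(\lambda_i,\mathrm{Tr}P_iJ_j)$, while all other pairs escape to infinity. Testing against compactly supported continuous functions, bounded convergence shows that the joint law of $(\lambda_{i_j},\mathrm{Tr}P_{i_j}J_j)_{j\le l}$ does not depend on the sign.

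The $J_j$ are arbitrary, so the characteristic functions of $(\lambda_{i_j},P_{i_j})_{j\le l}$ agree for the two conjugated processes. This proves (c). ∎

## Appendix B

Here we prove Lemma 5. Throughout, $A$ stands for $A_+$ or $A_-$.

**Step 1: short times.** Let $C$ have $z_0,\dots,z_k$ among its simple eigenvalues. These are non-real, so they are also simple eigenvalues of $A\oplus C$. They continue to holomorphic functions $\lambda_\nu(X)$ near $A\oplus C$. Put

$$
F(X)=\prod_{\nu=0}^k|\lambda_\nu(X)-z_\nu|^2 .
$$

Near $A\oplus C$ we have $F(X)=\prod_\nu\mathrm{Tr}f_\nu(X)$, where $f_\nu(z)$ is $|z-z_\nu|^2$ times a cutoff around $z_\nu$. The latter product is bounded on all matrices.

For $C'$ near $C$, the average of this product at $(A\oplus C')+\sqrt t\,G$ therefore has the asymptotic expansion

$$
\sum_{r\ge0}\frac{t^r}{r!}\,\Delta^rF(A\oplus C'),\qquad\Delta=\sum_{i,j}\frac{\partial^2}{\partial X_{ij}\partial\bar X_{ij}} .
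$$

By hypothesis, the coefficients do not depend on the sign. This holds for all $C'$ near $C$, so we may differentiate in $C'$. Let $\Delta_C$ be the part of $\Delta$ with both indices in the block of $C$. It follows that

$$
(\Delta-\Delta_C)^rF(A_+\oplus C)=(\Delta-\Delta_C)^rF(A_-\oplus C),\qquad r\ge0. \tag{B.1}
$$

**Step 2: selecting two blocks of the noise.** Choose disjoint sets $I,O$ of $g$ indices each in the block of $C$. Let $\Sigma$ be the diagonal matrix equal to $s>0$ on $I$, to $s^{-1}$ on $O$, and to $1$ elsewhere. Eigenvalues are similarity invariant, so for small $\delta X$,

$$
F\big(\Sigma^{-1}(A\oplus C)\Sigma+\delta X\big)=F\big((A\oplus C)+\Sigma\,\delta X\,\Sigma^{-1}\big).
$$

Apply (B.1) to the conjugated $C$. We obtain (B.1) for $C$ itself, with the $(i,j)$ term of $\Delta-\Delta_C$ multiplied by $(\Sigma_{ii}/\Sigma_{jj})^2$.

Divide by $s^{2r}$ and let $s\to\infty$. Only two blocks survive: the one with rows in $I$ and columns in $A$, and the one with rows in $A$ and columns in $O$. Let $X$ be $A\oplus C$ with $V^\dagger$ inserted in the first block and $V'$ in the second. We have shown that every homogeneous Taylor component of $F(X)$ in $(V,V')$ has the same Gaussian average for both signs.

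**Step 3: the motion of a probe.** Put $Y(z)=V^\dagger(z-A)^{-1}V'$, and let $\Theta(z)$ be the $(O,I)$ block of $(z-C)^{-1}$. The Schur formula gives

$$
\det(z-X)=\det(z-A)\det(z-C)\det\big(1-\Theta(z)Y(z)\big).
$$

For small $V,V'$, integrate $(z-z_\nu)\,\mathrm d\ln\det(1-\Theta Y)$ around a small circle centred at $z_\nu$, and then integrate by parts. This yields

$$
\lambda_\nu(X)-z_\nu=\sum_{r\ge1}\frac1r\operatorname*{Res}_{z=z_\nu}\mathrm{Tr}\big(\Theta(z)Y(z)\big)^r . \tag{B.2}
$$

The $r$-th term is homogeneous of degree $2r$ in $(V,V')$.

**Step 4: choice of $C$.** Let $B_\nu$ be arbitrary $g\times g$ matrices, and let $K_\nu$ be $g\times g$ matrices of rank at most one. We claim that $C$ can be chosen so that

$$
\Theta(z)=\frac{K_\nu}{z-z_\nu}+B_\nu+O(z-z_\nu),\qquad\nu=0,\dots,k, \tag{B.3}
$$

with $\Theta$ depending linearly on these data.

Pick distinct points $c,c_0,\dots,c_k$, different from the $z_\nu$. With $I$ as the first block and $O$ as the last, take

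$$
C=\begin{pmatrix}c\,1_g&0&0\\C_1&\Lambda&0\\0&C_2&c\,1_g\end{pmatrix}.
$$

The diagonal matrix $\Lambda$ contains each $z_\nu$ once, and its remaining entries are the $c_\nu$, each at least $g$ times. This is possible because $N_1\ge(k+3)g+k+1$. Then

$$
\Theta(z)=\frac{C_2(z-\Lambda)^{-1}C_1}{(z-c)^2}=\frac1{(z-c)^2}\sum_\nu\Big(\frac{\hat K_\nu}{z-z_\nu}+\frac{\hat B_\nu}{z-c_\nu}\Big).
$$

By choosing $C_1,C_2$ we can prescribe any $\hat K_\nu$ of rank at most one and any $\hat B_\nu$. Set $\hat K_\nu=(z_\nu-c)^2K_\nu$. The constant terms in (B.3) then give a linear system for the $\hat B_\nu$, with the invertible Cauchy matrix $\big((z_\mu-c_\nu)^{-1}\big)$. This proves the claim.

**Step 5: extracting coefficients.** Replace every $K_\nu$ by $\epsilon K_\nu$, with $\epsilon$ real. The $r$-th term of (B.2) becomes

$$
\epsilon\,\mathrm{Tr}\big[K_\nu Y_\nu(B_\nu Y_\nu)^{r-1}\big]+O(\epsilon^2).
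$$

Take the coefficient of $\epsilon^{2k+2}$ in each identity of Step 2, and write $K_\nu$ as a column times a row. We obtain polynomial identities in these vectors, the matrices $B_\nu$, and their complex conjugates. Such identities remain valid when the conjugates are treated as independent variables.

Separating the degrees in each $B_\nu$ and in each conjugate, we find that

$$
\Big\langle\prod_\nu\mathrm{Tr}\big[K_\nu Y_\nu(B_\nu Y_\nu)^{r_\nu-1}\big]\;\overline{\mathrm{Tr}\big[K'_\nu Y_\nu(B'_\nu Y_\nu)^{r'_\nu-1}\big]}\Big\rangle
$$

does not depend on the sign, for all $r_\nu,r'_\nu\ge1$ and independent primed and unprimed data. The expression is additive in each $K_\nu$ and $K'_\nu$, so the rank condition can be dropped. Choosing $K_\nu=B_\nu$ and $K'_\nu=B'_\nu$, and taking linear combinations, proves the lemma. ∎

## Appendix C

Here we prove Lemma 6. For a word $\omega$ put $\pi_\omega(\alpha)=\prod_{\ell\in\omega}(\ell-\alpha)^{-1}$, with letters counted with multiplicity.

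**Step 1: large $\beta$.** Let $\omega$ be a cyclic alternating word. Expand $\mathrm{Tr}\,\omega(A_\pm)$ as a sum over closed sequences of sites, with one resolvent block per letter.

Directed paths in (7) run from even junctions to odd ones, through at most one inner site. A single step can therefore stay in place, move between a junction and an adjacent inner site, or move between neighbouring junctions. It cannot pass through a junction. A step with letter $\ell$ carries one factor $(\ell-\beta)^{-1}$ for each distinct junction among its endpoints.

Sequences that avoid the junctions stay at a single inner site. Hence

$$
\mathrm{Tr}\,\omega(A_\pm)=gd\sum_{i=1}^g\pi_\omega(\alpha_i)+O(\beta^{-1}). \tag{C.1}
$$

Only sequences that use the link between $0$ and $g$ an odd number of times depend on the sign. They wind around the ring, so they stop at every junction. A stay of $r$ consecutive positions at a junction contributes $r+1$ factors of order $\beta^{-1}$. The leading order is thus $\beta^{-2g-2}$. It is attained exactly by the sequences in which each junction appears once, and these go around the ring once, in either direction.

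Such a sequence defines a *cut* of $\omega$: a division into consecutive blocks $\omega_1,\dots,\omega_{g+1}$ of odd lengths, in which $\omega_{g+1}$ is a single letter. This letter crosses the link between $0$ and $g$, and its type ($x$ or $y$) fixes the direction. Every cut arises in this way.

Each block $\omega_j$ with $j\le g$ leads to the next junction through one of $g$ parallel sites. Summing over that site gives $\sum_i\pi_{\omega_j}(\alpha_i)\gamma_i$. By (6),

$$
\mathrm{Tr}\,\omega(A_+)-\mathrm{Tr}\,\omega(A_-)=2d\,\beta^{-2g-2}\sum_{\text{cuts}}\det\big[\pi_{\omega_j}(\alpha_i)\big]_{i,j=1}^g+O(\beta^{-2g-3}). \tag{C.2}
$$

Inserting (C.1) and (C.2) in (10), we get

$$
\mathcal W(A_+)-\mathcal W(A_-)=2d\,\beta^{-2g-2}\,(W_1+gd\,W_2)+O(\beta^{-2g-3}).
$$

Here $W_1$ is the sum of the determinants in (C.2) over all reconnections that produce a single cycle, and over all cuts of that cycle. Every other reconnection carries a factor $gd$ from (C.1). Thus $W_2$ is a polynomial with integer coefficients in the quantities $(\ell-\alpha_i)^{-1}$.

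**Step 2: one Laurent coefficient of $W_1$.** List $g=4k+1$ pairs $(\ell_i,r_i)$: the pairs $(\ell,1)$ and $(\ell,2)$ for each ordinary letter $\ell$, and the pair $(x_0,1)$. Let $\mathcal C$ extract, for each $i$, the coefficient of $(\ell_i-\alpha_i)^{-r_i}$ in the Laurent expansion in $\alpha_i$ at $\ell_i$.

A term of a determinant in $W_1$ matches the pairs with the blocks $\omega_1,\dots,\omega_g$. It survives $\mathcal C$ only if the block matched with $(\ell,r)$ contains $\ell$ at least $r$ times.

In a surviving term, $2k$ blocks therefore have length at least 3, and the other $2k+2$ have length at least 1. The total length is $8k+2$, so all these bounds are equalities. The blocks matched with $(\ell,2)$ and $(\ell,1)$ are then $\ell\ell'\ell$ and $\ell$. They use all three occurrences of each ordinary letter, so every middle letter $\ell'$ is special. The blocks must be

$$
x_\nu y_0x_\nu,\quad y_\nu x_0y_\nu,\quad x_\nu,\quad y_\nu\quad(1\le\nu\le k),\qquad x_0,\qquad\omega_{g+1}=y_0 .
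$$

This forces the reconnection to be trivial, as follows.

- Only one occurrence of $y_0$ is preceded by $x_\nu$, for each $\nu\ge1$. Its new successor must be an occurrence of $x_\nu$ that follows some $y_0$ in (9). This is either its old successor or, for $\nu=1$, the first letter of (9). The second choice closes the shorter cycle $x_1y_1\cdots x_ky_kx_1y_0$, which is excluded in $W_1$. So $k$ of the $k+1$ occurrences of $y_0$ keep their successors, and hence all do.
- The only occurrence of $y_\nu$, $\nu\ge1$, that can follow an $x_0$ is the third one in (9). In the block $y_\nu x_0y_\nu$, this $x_0$ is itself preceded by $y_\nu$. It is therefore either the original one or, for $\nu=k$, the last $x_0$ of (9). The second choice closes the cycle $y_kx_0$, which is again excluded. So all occurrences of $x_0$ keep their successors.

In $\omega_*$ itself, each of the required three-letter blocks occurs exactly once. The cut and the matching are therefore unique, and

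$$
\mathcal CW_1=\pm\prod_{\nu=1}^k\frac1{(y_0-x_\nu)(x_0-y_\nu)} .
$$

**Step 3: no cancellation.** The coefficient $\mathcal CW_2$ is a polynomial with integer coefficients in the inverse differences $(\ell-\ell')^{-1}$ of distinct letters. We can thus reduce $\mathcal CW_1+gd\,\mathcal CW_2$ modulo 2, obtaining a rational function of the letters over $\mathbb F_2$. Since $d$ is even, the second term vanishes, while the first remains nonzero. Hence $W_1+gd\,W_2\ne0$, and the lemma follows. ∎
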